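# Differential inverse quasi-variational inequalities with componentwise convex solution sets in finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential inverse quasi-variational inequalities whose static part may have a nonconvex and disconnected solution set. For continuous data satisfying linear growth conditions and a nonzero degree condition, we prove that a Carathéodory weak solution exists if each connected component of the static solution set is convex. If the matrix coupling the inequality to the differential equation has rank at most one, no assumption on the components is needed. This fails in rank two. The results contain both existence theorems of Li, Xiao, Huang and Cho. For a class of locally Lipschitz problems with translated constraint sets and connected solution sets, we show that convexity is also necessary for solvability under all dynamics. The solutions are obtained as subsequential limits of an explicit Euler scheme with a multiscale selection rule.

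**Keywords:** Differential inverse quasi-variational inequality, Carathéodory weak solution, topological degree, essential component, Euler time-stepping scheme.

**2020 MSC:** 49J40, 34A60, 47H11, 65L20.

## 1. Introduction

Inverse variational inequalities model equilibrium control problems in which the constraint acts on the response to a control rather than on the control itself (see [11]). If the constraint set also moves with the control, one obtains the inverse quasi-variational inequality: find $u\in\mathbb R^n$ such that

$$q+F(u)\in K(u),\qquad \langle h(u),\,y-q-F(u)\rangle\ge 0\quad \forall y\in K(u). \tag{1.1}$$

Here $h,F:\mathbb R^n\to\mathbb R^n$, the sets $K(u)\subset\mathbb R^n$ are closed and convex, and $q\in\mathbb R^n$ is a parameter. We write $S(q)$ for the solution set of (1.1). Aussel, Gupta and Mehra [2] gave error bounds for this problem. Unique solvability and dynamical solution methods are studied in [7, 10].

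Pang and Stewart [20] developed the theory of ordinary differential equations coupled to variational inequalities, and Li, Wang and Huang [15] carried it over to inverse variational inequalities. Li, Xiao, Huang and Cho [16] then introduced the differential inverse quasi-variational inequality (DIQVI)

$$\begin{cases}\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\\ u(t)\in S(G(t,x(t))),\qquad t\in[0,T],\\ x(0)=x_0,\end{cases} \tag{1.2}$$

where $(f,B,G):\Omega\to\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$ and $\Omega=[0,T]\times\mathbb R^m$. For Lipschitz $f,B,G$ and linearly growing $S$, they proved existence when a contraction condition makes $S(q)$ a singleton [16, Theorem 3.2], and when $S(q)$ is nonempty and convex [16, Theorem 3.6]. As in [20], both proofs reduce (1.2) to an upper semicontinuous differential inclusion with convex values.

Without convexity, such an inclusion need not have a solution. Existence is known for continuous right-hand sides (Filippov [9]) and for lower semicontinuous ones (Bressan [4]). It is also known under mixed conditions that require convexity where lower semicontinuity fails [14, 17, 19]. Recently, Ivanov, Krastanov and Ribarska [12] replaced this convexity by the existence of quasi-Lyapunov functions. The work closest to ours is that of Bielawski and Górniewicz [3] on implicit differential equations with zero-dimensional sets of admissible velocities. They use the fixed point index to extract a lower semicontinuous multivalued selection. Ricceri [21] obtained such selections for scalar equations whose solution sets have empty interior. However, $S(q)$ can be disconnected and have components of positive dimension at the same time, and $S$ can fail to be lower semicontinuous at such a point (Example 3.8).

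In this paper we show that, for continuous data with linear growth and nonzero degree, convexity is needed only within each connected component of $S(q)$, and only after multiplication by $B$ (Theorem 3.3). Connected subsets of a line are convex. Hence, when $\operatorname{rank}B\le1$, existence holds with no monotonicity, uniqueness or convexity assumption on the solutions of (1.1). The totally disconnected case of our existence theorem is already accessible by the method of [3]; the new point is that the components may have any dimension.

We also prove a converse for locally Lipschitz problems with invertible $h$, translated constraint sets and connected solution sets (Theorem 3.11). Example 3.12 shows that rank one cannot be replaced by rank two. Our construction combines the nested time grids of Filippov [9] with an index on pieces of the solution set, in the spirit of Kinoshita's essential components [13] and Darbo's weighted maps [5].

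Section 2 collects the tools we need. Section 3 contains the existence theorem, its consequences and the converse. In Section 4 we construct the Euler scheme and prove the convergence theorem on which the existence theorem rests.

## 2. Preliminaries

We write $\operatorname{co}A$ for the convex hull of $A$, $P_A$ for the projection onto a nonempty closed convex set $A$, and $d_H$ for the Hausdorff distance. Points of $\Omega$ are denoted by $p=(t,x)$, with $|p-p'|=|t-t'|+\|x-x'\|$. A *continuum* is a nonempty compact connected set. We use the standard properties of the Brouwer degree [6, Chapter 1].

**Definition 2.1** ([2]). The pair $(F,h)$ is a *$\mu$-strongly monotone couple*, where $\mu>0$, if
$$\langle F(u)-F(v),h(u)-h(v)\rangle\ge\mu\|u-v\|^2\quad\forall u,v\in\mathbb R^n.$$
The mapping $h$ is *strongly monotone* if this holds with $F$ the identity and some $\mu>0$.

**Definition 2.2** ([16, 20]). A pair $(x,u)$ is a *Carathéodory weak solution* of (1.2) if $x$ is absolutely continuous, $x(0)=x_0$, $u$ is integrable, and the first two relations in (1.2) hold for almost all $t$.

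**Lemma 2.3** ([18]).

1. The continua contained in a given compact subset of $\mathbb R^n$ form a compact space under $d_H$.
2. The intersection of a decreasing sequence of continua is a continuum, and the sequence converges to it in $d_H$.
3. (Sierpiński) If a continuum is covered by countably many pairwise disjoint closed sets, then it lies in one of them.

The next lemma is a form of Filippov's measurable selection lemma.

**Lemma 2.4** ([20]; see also [16, Lemma 2.10]). Let $g:\Omega\times\mathbb R^n\to\mathbb R^m$ be continuous. Let $Z:\Omega\rightrightarrows\mathbb R^n$ have closed graph and satisfy $\|u\|\le c(1+\|x\|)$ for $u\in Z(t,x)$, with $c$ constant. Suppose that $x$ is continuous, $v$ is measurable, and $v(t)\in g(t,x(t),Z(t,x(t)))$ almost everywhere. Then there is a measurable $u$ with $u(t)\in Z(t,x(t))$ and $v(t)=g(t,x(t),u(t))$ almost everywhere.

**Lemma 2.5** (Cellina; see [1, Chapter 1]). Let $Q\subset\mathbb R^n$ be compact, and let $\Psi:Q\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. For each $\varepsilon>0$ there is a continuous $\psi:Q\to\mathbb R^n$ whose graph lies in the $\varepsilon$-neighborhood of the graph of $\Psi$.

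The *residual* of (1.1) is
$$R(q,u)=q+F(u)-P_{K(u)}\big(q+F(u)-h(u)\big).$$

**Lemma 2.6.** Let $h,F$ be continuous, and let $K$ be lower semicontinuous with closed graph and nonempty convex values. Then $R$ is continuous and $S(q)=\{u:R(q,u)=0\}$.

*Proof.* The second assertion is the variational characterization of the projection. For the first, let $u_k\to u$, $z_k\to z$ and $w_k=P_{K(u_k)}z_k$. Choose $y_k\in K(u_k)$ with $y_k\to P_{K(u)}z$. Since $\|w_k-z_k\|\le\|y_k-z_k\|$, the sequence $(w_k)$ is bounded. Each cluster point $w$ belongs to $K(u)$ and satisfies $\|w-z\|\le\|P_{K(u)}z-z\|$. Hence $w_k\to P_{K(u)}z$. ∎

## 3. Existence of Carathéodory weak solutions of the DIQVI

For $p\in\Omega$, put
$$\Phi(p,u)=R(G(p),u),\qquad Z(p)=S(G(p)).$$
We use the following hypotheses.

**(A)** The mappings $f,B,G$ are continuous, $B$ is bounded, and $\|f(t,x)\|+\|G(t,x)\|\le c_0(1+\|x\|)$ on $\Omega$ for some $c_0>0$.

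**(B)** The mappings $h,F$ are continuous, and $K$ is lower semicontinuous with closed graph and nonempty convex values.

**(C)** There is $\rho>0$ such that
$$\|u\|\le\rho(1+\|q\|)\qquad\forall u\in S(q) \tag{3.1}$$
for all $q\in G(\Omega)$, and one of the following holds:

- **(C1)** $\deg(R(q_0,\cdot),W,0)\ne0$ for $q_0=G(0,x_0)$ and some open ball $W\supset S(q_0)$;
- **(C2)** $S(q)$ is nonempty and connected for every $q\in G(\Omega)$.

The main case is (C1), and Lemma 3.5 gives a coercivity condition that implies it. We include (C2) so that the convex theory is covered as well.

Under (A)–(C), the mapping $\Phi$ is continuous, and $Z$ is locally bounded with closed graph. A bounded open set $U\subset\mathbb R^n$ is called *isolating at $p$* if $\partial U\cap Z(p)=\emptyset$. For such a set we define an index. In case (C1), let
$$\operatorname{ind}(p,U)=\deg(\Phi(p,\cdot),U,0).$$
If only (C2) holds, let $\operatorname{ind}(p,U)=1$ when $Z(p)\subset U$, and $\operatorname{ind}(p,U)=0$ otherwise.

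**Lemma 3.1.** Assume (A)–(C).

1. Let $U$ be isolating at $p$, and let $U_1,\dots,U_r\subset U$ be disjoint isolating sets that cover $Z(p)\cap U$. Then $\operatorname{ind}(p,U)=\sum_i\operatorname{ind}(p,U_i)$. In particular, $\operatorname{ind}(p,U)\neq0$ implies $Z(p)\cap U\ne\emptyset$.
2. If $U$ is isolating at every point of a segment in $\Omega$, then $\operatorname{ind}(\cdot,U)$ is constant on that segment.
3. If $U$ is bounded and open and contains $Z(p)$, then $\operatorname{ind}(p,U)\ne0$.

*Proof.* In case (C1), assertions 1 and 2 are the additivity and homotopy invariance of the degree. For assertion 3, take a ball that contains $U$, the ball in (C1), and $Z(p')$ for every $p'$ on the segment from $(0,x_0)$ to $p$. Then apply assertions 1 and 2.

In case (C2), connectedness shows that an isolating set $U$ satisfies either $Z(p)\subset U$ or $Z(p)\cap\overline U=\emptyset$. Each alternative persists under small changes of $p$, because $Z$ is locally bounded with closed graph. This proves assertion 2. Assertion 1 follows from connectedness, and assertion 3 from the definition. ∎

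**Definition 3.2.** A connected component $C$ of $Z(p)$ is *essential* if every open set containing $C$ contains a set $U$ that is isolating at $p$ and has $\operatorname{ind}(p,U)\ne0$.

We can now state the main result.

**Theorem 3.3.** Assume (A)–(C) and the following condition.

**(D)** For almost all $t\in[0,T]$, all $x\in\mathbb R^m$ and every essential component $C$ of $Z(t,x)$,
$$\operatorname{co}\big(B(t,x)C\big)\subset B(t,x)Z(t,x).$$

Then the DIQVI (1.2) has a Carathéodory weak solution on $[0,T]$ with $x$ Lipschitz and $u$ essentially bounded.

*Proof.* We apply Theorem 4.2(1) below, whose proof uses only Section 2 and Lemma 3.1. It provides a Lipschitz function $x$ with $x(0)=x_0$ and a bounded measurable function $\tilde u$ such that, for almost all $t$,
$$\dot x(t)=f(t,x(t))+B(t,x(t))\tilde u(t),\qquad \tilde u(t)\in\operatorname{co}C(t),$$
where $C(t)$ is an essential component of $Z(t,x(t))$. By (D),
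$$\dot x(t)\in f(t,x(t))+B(t,x(t))Z(t,x(t))\quad\text{for almost all }t.$$
Lemma 2.4, with $g(p,u)=f(p)+B(p)u$, gives a measurable $u$ such that $(x,u)$ satisfies (1.2). This $u$ is essentially bounded by (3.1). ∎

**Corollary 3.4.** Assume (A)–(C). The DIQVI (1.2) has a Carathéodory weak solution in each of the following cases.

1. $\operatorname{rank}B(p)\le1$ for all $p\in\Omega$. This includes the cases $n=1$ and $m=1$.
2. For each $q\in G(\Omega)$, all connected components of $S(q)$ are convex. This holds if $S(q)$ is totally disconnected, or is a finite or countable union of pairwise disjoint closed convex sets.
3. $B(p)Z(p)$ is convex for all $p\in\Omega$.

*Proof.* In case 1, $B(p)C$ is a connected subset of a line and is therefore convex. In case 2, $B(p)C$ is a linear image of a convex set; the statement about unions follows from Lemma 2.3(3). Thus (D) holds in both cases. It is immediate in case 3. ∎

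Next we show how to verify (C) from the data.

**Lemma 3.5.** Assume (B). Suppose that there are $c,r>0$ such that, whenever $\|u\|\ge r$, we have $h(u)\ne0$ and
$$\langle F(u)-y,h(u)\rangle\ge c\|u\|\,\|h(u)\|\quad\text{for some }y\in K(u). \tag{3.2}$$
Suppose also that $\deg(h,\{\|u\|<r\},0)\ne0$. Then (3.1) holds for all $q\in\mathbb R^n$ with $\rho=\max\{r,1/c\}$, and (C1) holds for every $q_0$.

*Proof.* Let $\|u\|\ge r$, and suppose that $R(q,u)+sh(u)=0$ for some $s\ge0$. Then
$$P_{K(u)}(q+F(u)-h(u))=q+F(u)+sh(u).$$
The projection inequality, divided by $1+s$, gives
$$\langle h(u),\,y-q-F(u)-sh(u)\rangle\ge0\qquad\forall y\in K(u).$$
Taking the point $y$ from (3.2), we obtain
$$c\|u\|\,\|h(u)\|\le-\langle q,h(u)\rangle-s\|h(u)\|^2\le\|q\|\,\|h(u)\|,$$
so $\|u\|\le\|q\|/c$. The case $s=0$ proves (3.1).

It also follows that the homotopy $(1-\theta)R(q,\cdot)+\theta h$, $0\le\theta\le1$, has no zero with $\|u\|>\max\{r,\|q\|/c\}$. Hence $R(q,\cdot)$ and $h$ have the same nonzero degree on large balls. ∎

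**Theorem 3.6.** Assume (A) and (B). Let $h$ be strongly monotone and $\alpha$-Lipschitz, let $(F,h)$ be a $\mu$-strongly monotone couple, and suppose that
$$\limsup_{\|u\|\to\infty}\frac{\operatorname{dist}(0,K(u))}{\|u\|}<\frac{\mu}{\alpha}. \tag{3.3}$$
Then (C) holds. Consequently, the DIQVI (1.2) has a Carathéodory weak solution under (D), and in particular in each case of Corollary 3.4.

*Proof.* Strong monotonicity gives $\langle h(u),u\rangle>0$ for large $\|u\|$. Thus $h$ has degree one on large balls and has a zero $u_0$. Take $y=P_{K(u)}0$. Since $\|h(u)\|\le\alpha\|u-u_0\|$,
$$\begin{aligned}\langle F(u)-y,h(u)\rangle&=\langle F(u)-F(u_0),h(u)-h(u_0)\rangle+\langle F(u_0)-y,h(u)\rangle\\&\ge\Big(\frac\mu\alpha\|u-u_0\|-\|F(u_0)\|-\operatorname{dist}(0,K(u))\Big)\|h(u)\|.\end{aligned}$$
By (3.3), condition (3.2) holds for suitable $c$ and $r$. Now apply Lemma 3.5 and Theorem 3.3. ∎

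**Remark 3.7.** Theorem 3.6 of [16] is a special case of Corollary 3.4(2), under (C2).

Theorem 3.2 of [16] is a special case of our Theorem 3.6. In that theorem, $h$ is $\alpha$-Lipschitz and $\lambda$-strongly monotone, $F$ is $\beta$-Lipschitz, and $(F,h)$ is a $\mu$-strongly monotone couple. Moreover, $u\mapsto P_{K(u)}z$ is $k$-Lipschitz for $z$ in a certain nonempty set, and
$$a+b<1-k,\qquad a=(\beta^2-2\mu+\alpha^2)^{1/2},\quad b=(1-2\lambda+\alpha^2)^{1/2}. \tag{3.4}$$
The left side of (3.3) is then at most $k$. Since $\mu\le\alpha\beta$ and $\lambda\le\alpha$, we have $a\ge|\alpha-\beta|$ and $b\ge|1-\alpha|$. Hence $\beta\ge\alpha-a\ge1-a-b>k$, and
$$2\mu=\alpha^2+\beta^2-a^2\ge\alpha^2+(\alpha-a)^2-a^2=2\alpha(\alpha-a)>2\alpha k.$$
So (3.3) holds. The solution sets are singletons, as shown in [16], so (D) holds too. In particular, the linear growth assumption (ii) of [16, Theorem 3.2] follows from its other assumptions.

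**Example 3.8.** Let $n=4$, $h(u)=u$, $K(u)\equiv\mathbb R^4_+$ and
$$F(u)=(u_1+u_2,\ u_1+u_2,\ u_3+2u_4,\ 2u_3+u_4).$$
Then (1.1) is the complementarity problem $0\le u\perp q+F(u)\ge0$. Condition (3.2) holds with $c=1$: take $y=0$ if $u\ge0$, and a large multiple of the $i$th unit vector if $u_i<0$.

The first $2\times2$ block is positive semidefinite, and the second has nonzero principal minors. So $S(q)$ is the product of a convex set and a finite set. By Corollary 3.4(2), the DIQVI is solvable for all $(f,B,G)$ satisfying (A). At $q=-(1,1,1,1)$,
$$S(q)=\{(s,1-s):0\le s\le1\}\times\{(1,0),(0,1),(\tfrac13,\tfrac13)\},$$
which is neither convex nor zero-dimensional. Nor is $S$ lower semicontinuous there, because $q_1<q_2$ forces $u_2=0$.

**Remark 3.9.** The proofs of Theorems 3.3 and 4.2 do not use the special form of $\Phi$. They apply to any system $\dot x=f+Bu$, $\Phi(t,x,u)=0$, with $f,B$ as in (A) and $\Phi:\Omega\times\mathbb R^n\to\mathbb R^n$ continuous. It suffices that the zeros satisfy $\|u\|\le c(1+\|x\|)$ and that $\Phi(0,x_0,\cdot)$ has nonzero degree on large balls.

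For example, take $\Phi=u-P_{K_0}(u-G(t,x)-F(u))$, with $K_0$ nonempty, compact and convex. The zeros lie in $K_0$, and the degree is one. Thus, under (A), the differential variational inequality of [20] over $K_0$ is solvable for every continuous $F$ whenever $\operatorname{rank}B\le1$.

We turn to the necessity of convexity. Let $L:\mathbb R^n\rightrightarrows\mathbb R^n$ be the mapping whose graph is the closure of
$$\{(q,a):S(q)=\{a\}\}.$$
Under (B), we have $L(q)\subset S(q)$. The next lemma uses the classical device of rapid switching, here built into $G$ so as to trap the state.

**Lemma 3.10.** Assume (B), and let (3.1) hold for all $q\in\mathbb R^n$. Suppose that $v\in\operatorname{co}L(\bar q)\setminus S(\bar q)$. Then there is a bounded, Lipschitz, $C^\infty$ mapping $G:[0,1]\times\mathbb R^n\to\mathbb R^n$ such that
$$\dot x=u-v,\qquad u\in S(G(t,x)),\qquad x(0)=0 \tag{3.5}$$
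has no Carathéodory weak solution on any interval $[0,\tau]$ with $0<\tau\le1$.

*Proof.* Write $v=\sum_{i=1}^N\lambda_ia_i$, where $a_i\in L(\bar q)$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Choose $M$ such that $\|u-v\|\le M$ whenever $u\in S(q)$ and $\|q-\bar q\|\le1$.

For $j\ge1$, let $r_j=4^{-j}$ and $\Sigma_j=\{x:2r_j\le\|x\|\le3r_j\}$. Take a smooth function $\chi_j$ that equals $1$ on $\Sigma_j$ and is supported in $\{r_j<\|x\|<4r_j\}$. These supports are pairwise disjoint and do not contain $0$. Choose $\eta_j,\tau_j\in(0,1)$ with
$$(1+M)\eta_j+M\tau_j<r_j. \tag{3.6}$$
Take smooth $\tau_j$-periodic functions $\varphi_{j1},\dots,\varphi_{jN}$ with disjoint supports, such that $\varphi_{ji}=1$ on a $\tau_j$-periodic set $E_{ji}$ of measure $(1-\eta_j)\lambda_i\tau_j$ per period.

By the definition of $L$, there are points $q_{ji}$, arbitrarily close to $\bar q$, for which $S(q_{ji})$ is a single point within distance $\eta_j$ of $a_i$. Choose them so close to $\bar q$ that
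$$g_j(t,x)=\chi_j(x)\sum_{i=1}^N\varphi_{ji}(t)(q_{ji}-\bar q)$$
and all its derivatives of order at most $j$ are bounded in norm by $2^{-j}$. Then $G=\bar q+\sum_jg_j$ is smooth and Lipschitz, $\|G-\bar q\|\le1$, and $G(t,0)=\bar q$. Moreover, $G=q_{ji}$ on $E_{ji}\times\Sigma_j$.

Let $(x,u)$ solve (3.5) on $[0,\tau]$, and suppose that $x\not\equiv0$. For some $j$ there is an interval $[s_1,s_2]$ on which $x\in\Sigma_j$, with $\|x(s_1)\|=2r_j$ and $\|x(s_2)\|=3r_j$. Let $J\subset[s_1,s_2]$ be an interval of length $\tau_j$. Since $\sum_i\lambda_i(a_i-v)=0$,
$$\int_J(u-v)\,dt=\sum_i\int_{J\cap E_{ji}}(u-a_i)\,dt+\int_{J\setminus\bigcup_iE_{ji}}(u-v)\,dt.$$
The right side has norm at most $(1+M)\eta_j\tau_j$. Split $[s_1,s_2]$ into at most $1/\tau_j$ such intervals and a remainder shorter than $\tau_j$. This gives
$$r_j\le\|x(s_2)-x(s_1)\|\le(1+M)\eta_j+M\tau_j,$$
contrary to (3.6).

Hence $x\equiv0$. But then $v=u(t)\in S(\bar q)$ for almost all $t$, which is again a contradiction. ∎

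**Theorem 3.11.** Let $K(u)=K_0+b(u)$, where $K_0$ is nonempty, closed and convex. Let $F$ and $b$ be locally Lipschitz, and let $h$ be a homeomorphism of $\mathbb R^n$ with locally Lipschitz inverse. Suppose that $S(q)$ is nonempty and connected for every $q\in\mathbb R^n$, and that (3.1) holds for all $q\in\mathbb R^n$. Then the following statements are equivalent.

1. $S(q)$ is convex for every $q\in\mathbb R^n$.
2. The DIQVI (1.2) has a Carathéodory weak solution for all $m,T,x_0$ and all $(f,B,G)$ satisfying (A).
3. For every $v\in\mathbb R^n$ and every bounded, Lipschitz, $C^\infty$ mapping $G$, problem (3.5) has a Carathéodory weak solution on some interval $[0,\tau]$ with $\tau>0$.

*Proof.* Statement 1 implies statement 2 by Corollary 3.4, and statement 2 clearly implies statement 3. Assume statement 3. Replacing $F$ by $F-b$, we may suppose that $K\equiv K_0$.

*Step 1: a Minty-type parametrization of the graph of $S$.* Define
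$$\omega(z)=h^{-1}(P_{K_0}z-z),\qquad \pi(z)=P_{K_0}z-F(\omega(z)),\qquad \zeta(q,u)=q+F(u)-h(u).$$
If $u\in S(q)$, then $P_{K_0}\zeta(q,u)=q+F(u)$, and so
$$\omega(\zeta(q,u))=u,\qquad\pi(\zeta(q,u))=q. \tag{3.7}$$
Conversely, every $z$ satisfies $\zeta(\pi(z),\omega(z))=z$ and $\omega(z)\in S(\pi(z))$. Hence $S(q)=\omega(\pi^{-1}(q))$, and $\pi^{-1}(q)=\zeta(q,S(q))$ is compact.

*Step 2: a convex-valued selection.* The mapping $\pi$ is locally Lipschitz. By the area formula [8, Section 3.3], for every ball $E$,
$$\int_{\mathbb R^n}\#\big(\pi^{-1}(q)\cap E\big)\,dq=\int_E|\det D\pi(z)|\,dz<\infty.$$
So, for almost every $q$, the set $S(q)$ is at most countable. Being nonempty and connected, it is then a singleton. Together with (3.1), this shows that $L(q)\ne\emptyset$ for every $q$.

Since $L$ is locally bounded with closed graph, $\Psi=\operatorname{co}L$ is upper semicontinuous with nonempty compact convex values. By statement 3 and Lemma 3.10, $\Psi(q)\subset S(q)$ for every $q$.

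*Step 3: $\Psi=S$.* Fix $u^*\in S(q^*)$ and put $z^*=\zeta(q^*,u^*)$. Let $O$ be an open ball centered at $z^*$ that contains $\pi^{-1}(q^*)$. Let $Q$ be a closed ball centered at $q^*$ of radius greater than $1+\max_{z\in\overline O}\|\pi(z)-q^*\|$.

Apply Lemma 2.5 to $\Psi|_Q$ with $\varepsilon=1/\nu$ to obtain $\psi_\nu$, and put $\zeta_\nu(q)=\zeta(q,\psi_\nu(q))$. The graph of $\Psi|_Q$ is compact, and (3.7) holds on it. Therefore, uniformly on $Q$,
$$\pi(\zeta_\nu(q))-q\to0,\qquad\omega(\zeta_\nu(q))-\psi_\nu(q)\to0. \tag{3.8}$$
Take $\nu$ so large that the first difference has norm less than $1$. Then
$$\deg(\pi\circ\zeta_\nu,\operatorname{int}Q,q^*)=1,\qquad \zeta_\nu(\partial Q)\cap\overline O=\emptyset.$$

We claim that $z^*\in\zeta_\nu(Q)$. If not, let $\varrho$ be the radial retraction of $\mathbb R^n\setminus\{z^*\}$ onto $\mathbb R^n\setminus O$. The mapping $\pi\circ\varrho\circ\zeta_\nu$ omits $q^*$ on $Q$ and agrees with $\pi\circ\zeta_\nu$ on $\partial Q$. This contradicts the value of the degree.

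Thus $\zeta_\nu(q_\nu)=z^*$ for some $q_\nu\in Q$. By (3.7) and (3.8), $(q_\nu,\psi_\nu(q_\nu))\to(q^*,u^*)$. Hence $u^*\in\Psi(q^*)$. So $S=\Psi$, and statement 1 follows. ∎

In the class of Theorem 3.11, condition (D) with $B=I$ says exactly that the solution sets are convex, so it cannot be weakened if all dynamics are to be covered. We do not claim that (D) is necessary when the solution sets are disconnected.

**Example 3.12.** Let $n=2$, $h(u)=F(u)=u$ and $\delta>0$. With $\sigma=P_{[-1,1]}$, put
$$K(u)=\{(\sigma(u_1),\,\delta|\sigma(u_1)|)\}.$$
These data satisfy the assumptions of Theorem 3.6 on $h,F,K$. For $q_1\ne0$,
$$S(q)=\{(-q_1-\operatorname{sgn}q_1,\ \delta-q_2)\},$$
whereas $S(0)=\{(s,\delta|s|):|s|\le1\}$. Hence $(\pm1,\delta)\in L(0)$, and $v=(0,\delta)$ lies in $\operatorname{co}L(0)\setminus S(0)$.

Lemma 3.10 gives a DIQVI with $\operatorname{rank}B=2$ that satisfies (A)–(C) and has no solution. So the rank bound in Corollary 3.4(1) is optimal. This problem satisfies every assumption of [16, Theorem 3.2] except (3.4), with $\alpha=\beta=\lambda=\mu=1$ and $k=\sqrt{1+\delta^2}$.

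## 4. An Euler computation method for the DIQVI

Throughout this section we assume (A)–(C), but not (D). If the discrete controls may switch freely between components of the solution set, their weak limit may lie in none of them. We prevent this by confining the controls to nested connected sets, the coarser of which are renewed less often.

By (A) and (3.1), there is $\gamma>0$ such that
$$\|f(p)+B(p)u\|\le\gamma(1+\|x\|)\qquad\forall p=(t,x)\in\Omega,\ u\in Z(p).$$
Put
$$r_0=(1+\|x_0\|)e^{\gamma T},\qquad M=\gamma r_0,\qquad D=[0,T]\times\{x:\|x\|\le r_0\}.$$
Fix an open ball $W$ that contains $Z(p)$ for all $p\in D$, and let
$$\varepsilon_0=\min_{D\times\partial W}\|\Phi\|>0,\qquad\varepsilon_j=2^{-j}\varepsilon_0.$$
By uniform continuity, there are integers $0\le n_1<n_2<\cdots$ such that the step sizes $l_j=2^{-n_j}T$ satisfy
$$\|\Phi(p,u)-\Phi(p',u)\|\le\frac{\varepsilon_j}2\quad\text{if }p,p'\in D,\ |p-p'|\le(1+M)l_j,\ u\in\overline W. \tag{4.1}$$
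We call the intervals $[il_j,(i+1)l_j)\subset[0,T)$ the *intervals of level $j$*.

For $j\ge1$ and $p\in D$, let
$$V_j(p)=\{u\in W:\|\Phi(p,u)\|<\varepsilon_j\}.$$
The components of $V_j(p)$ are open. Since $\varepsilon_j<\varepsilon_0$, their closures lie in $W$, and $\|\Phi(p,\cdot)\|=\varepsilon_j$ on their boundaries. In particular, they are isolating at $p$.

**The scheme of depth $\nu\ge1$.** Set $t_i=il_\nu$, $x^0=x_0$ and $U_0=W$. For $i=0,\dots,2^{n_\nu}-1$, put $p_i=(t_i,x^i)$ and perform the following steps.

1. For $j=1,\dots,\nu$ in this order: if $t_i$ is a multiple of $l_j$, choose as the new $U_j$ a component of $V_j(p_i)$ with
$$U_j\subset U_{j-1},\qquad\operatorname{ind}(p_i,U_j)\ne0. \tag{4.2}$$
Otherwise, keep the current $U_j$.
2. Choose $u^i\in Z(p_i)\cap U_\nu$ and set
$$x^{i+1}=x^i+l_\nu\big[f(p_i)+B(p_i)u^i\big]. \tag{4.3}$$

Let $\hat x^\nu$ be the piecewise linear interpolant of the points $x^i$, and put $p^\nu(t)=(t,\hat x^\nu(t))$. For $t\in[t_i,t_{i+1})$, let $\hat u^\nu(t)=u^i$, and let $U_j^\nu(t)$ be the set $U_j$ in force when $u^i$ is chosen.

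**Lemma 4.1.** All the choices in the scheme are possible. The function $\hat x^\nu$ is $M$-Lipschitz, and its graph lies in $D$. For $1\le j\le\nu$, the set $U^\nu_j(t)$ is connected and is constant on each interval of level $j$. Moreover, for $t\in[0,T)$,

$$\hat u^\nu(t)\in U^\nu_\nu(t)\subset\cdots\subset U^\nu_1(t)\subset W, \tag{4.4}$$

$$\|\Phi(p^\nu(t),\cdot)\|\le2\varepsilon_j\quad\text{on }\overline{U^\nu_j(t)}, \tag{4.5}$$

$$\|\Phi(p^\nu(t),\cdot)\|\ge\varepsilon_{j+1}\quad\text{on }\partial U^\nu_j(t),\qquad\operatorname{ind}(p^\nu(t),U^\nu_j(t))\ne0. \tag{4.6}$$

*Proof.* We argue by induction on $i$ and, for fixed $i$, on $j$. As long as the scheme is defined, (4.3) gives
$$1+\|x^{i+1}\|\le(1+\gamma l_\nu)(1+\|x^i\|),$$
and hence $1+\|x^i\|\le r_0$. So the part of the polygon already constructed is $M$-Lipschitz and has its graph in the convex set $D$.

Suppose that $U_j$ was chosen at time $s$, and that the polygon is defined at $t\in[s,s+l_j)$. We have $\|\Phi(p^\nu(s),\cdot)\|\le\varepsilon_j$ on $\overline{U_j}$, with equality on $\partial U_j$. By (4.1), every $p$ on the segment from $p^\nu(s)$ to $p^\nu(t)$ satisfies
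$$\|\Phi(p,\cdot)\|\le2\varepsilon_j\ \text{ on }\overline{U_j},\qquad\|\Phi(p,\cdot)\|\ge\varepsilon_j/2=\varepsilon_{j+1}\ \text{ on }\partial U_j.$$
With Lemma 3.1(2), this proves (4.5) and (4.6). Note that (4.6) also holds for $U_0=W$, by the choice of $\varepsilon_0$ and Lemma 3.1(3).

Now suppose that $U_j$ is to be renewed at $t_i$. By (4.6) at level $j-1$, the set $V_j(p_i)$ does not meet $\partial U_{j-1}$. So every component of $V_j(p_i)$ that meets $U_{j-1}$ is contained in $U_{j-1}$. Finitely many of these components cover the compact set $Z(p_i)\cap U_{j-1}$. By Lemma 3.1(1), their indices add up to $\operatorname{ind}(p_i,U_{j-1})\neq0$. Hence one of them satisfies (4.2). Likewise, (4.6) at level $\nu$ shows that $Z(p_i)\cap U_\nu\ne\emptyset$.

Finally, whenever $U_{j-1}$ is renewed, so is $U_j$. This preserves the inclusions in (4.4). ∎

We now prove the convergence result.

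**Theorem 4.2.** Assume (A)–(C), and let $(\hat x^\nu,\hat u^\nu)$ be generated by the scheme with arbitrary admissible choices. Every subsequence has a further subsequence along which $\hat x^\nu\to x$ uniformly and $\hat u^\nu\rightharpoonup\tilde u$ weakly in $L^2([0,T];\mathbb R^n)$. Every such limit has the following properties.

1. The function $x$ is Lipschitz, $x(0)=x_0$, and $\tilde u$ is essentially bounded. For almost all $t$,
$$\dot x(t)=f(t,x(t))+B(t,x(t))\tilde u(t),\qquad\tilde u(t)\in\operatorname{co}C(t),$$
where $C(t)$ is an essential component of $Z(t,x(t))$.
2. If (D) holds, then $(x,u)$ is a Carathéodory weak solution of (1.2) for some $u$. If all essential components of all the sets $Z(p)$ are convex, one can take $u=\tilde u$.
3. If $Z(p)$ is totally disconnected for every $p\in D$, then $(x,\tilde u)$ is a Carathéodory weak solution, and $\hat u^\nu\to\tilde u$ in $L^\infty$ along the same subsequence.

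*Proof.* By Lemma 4.1, the functions $\hat x^\nu$ are uniformly bounded and uniformly Lipschitz, and the functions $\hat u^\nu$ take values in $W$. The Arzelà–Ascoli theorem and weak compactness give the required subsequence. Fix any such subsequence and put $p(t)=(t,x(t))$. The function $x$ is $M$-Lipschitz and $x(0)=x_0$. We divide the rest of the proof into five steps.

**(I) The differential equation.** Put $\bar p^\nu(s)=p_i$ for $s\in[t_i,t_{i+1})$. Then $\bar p^\nu\to p$ uniformly, and
$$\hat x^\nu(t)=x_0+\int_0^t\big[f(\bar p^\nu(s))+B(\bar p^\nu(s))\hat u^\nu(s)\big]\,ds.$$
The coefficients converge uniformly, and the controls are bounded and converge weakly. Hence
$$x(t)=x_0+\int_0^t\big[f(p(s))+B(p(s))\tilde u(s)\big]\,ds.$$

**(II) The limit continua.** Each level has only finitely many intervals. By Lemma 2.3(1) and a diagonal argument, we may pass to a further subsequence with the following property. For every $j$ there are continua $A_j(t)\subset\overline W$, constant on each interval of level $j$, such that
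$$\delta_{j,\nu}:=\max_{0\le t<T}d_H\big(\overline{U^\nu_j(t)},A_j(t)\big)\to0\qquad(\nu\to\infty).$$
Passing to the limit in (4.4) and (4.5), we get
$$A_{j+1}(t)\subset A_j(t),\qquad\|\Phi(p(t),\cdot)\|\le2\varepsilon_j\ \text{ on }A_j(t). \tag{4.7}$$
By Lemma 2.3(2), the set $A(t)=\bigcap_jA_j(t)$ is a continuum, and $d_H(A_j(t),A(t))\to0$. By (4.7), $A(t)\subset Z(p(t))$. Let $C(t)$ be the component of $Z(p(t))$ that contains $A(t)$.

**(III) The component $C(t)$ is essential.** Fix $t\in[0,T)$ and an open set $O\supset C(t)$. Choose $j$ with $A_j(t)\subset O$. Then choose $\nu\ge j$ so large that
$$U:=U^\nu_j(t)\subset O,\qquad|p^\nu(t)-p(t)|\le(1+M)l_{j+1}.$$
By (4.6) and (4.1), we have $\|\Phi(p',\cdot)\|\ge\varepsilon_{j+1}/2$ on $\partial U$ for every $p'$ on the segment from $p^\nu(t)$ to $p(t)$. Hence $U$ is isolating along this segment, and
$$\operatorname{ind}(p(t),U)=\operatorname{ind}(p^\nu(t),U)\ne0.$$

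**(IV) The location of $\tilde u$.** Fix $\delta>0$ and an interval $I$ of level $j$, and let $A_{j,I}$ be the value of $A_j(\cdot)$ on $I$. By (4.4), for large $\nu$ the function $\hat u^\nu|_I$ takes its values in the closed $\delta$-neighborhood of $\operatorname{co}A_{j,I}$. The functions with this property form a closed convex subset of $L^2(I;\mathbb R^n)$, which is therefore weakly closed. So $\tilde u|_I$ has the same property almost everywhere.

Let $\delta\to0$ along a sequence. There are only countably many pairs $(j,I)$, so for almost all $t$,
$$\tilde u(t)\in\bigcap_j\operatorname{co}A_j(t)=\operatorname{co}A(t)\subset\operatorname{co}C(t).$$
The equality holds because $A_j(t)$ decreases to the compact set $A(t)$ in $d_H$. This proves assertion 1.

Under (D), assertion 2 follows from assertion 1 and Lemma 2.4, as in the proof of Theorem 3.3. If $C(t)$ is convex, then $\tilde u(t)\in C(t)\subset Z(p(t))$ directly.

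**(V) The totally disconnected case.** Let $d_j=\max_t\operatorname{diam}A_j(t)$. This sequence is nonincreasing, and we claim that it tends to zero. Otherwise there are $\delta>0$ and times $s_j$ with $\operatorname{diam}A_j(s_j)\ge\delta$. Along a subsequence, $s_j\to s\in[0,T]$, and $A_j(s_j)$ converges to a continuum of diameter at least $\delta$. By (4.7), this continuum lies in $Z(p(s))$, which is impossible.

Thus $A(t)$ is a single point $a(t)\in Z(p(t))$, and $\tilde u=a$ almost everywhere by (IV). For $\nu\ge j$, (4.4) gives
$$\sup_{0\le t<T}\|\hat u^\nu(t)-a(t)\|\le\delta_{j,\nu}+d_j.$$
Letting first $\nu\to\infty$ and then $j\to\infty$, we obtain convergence in $L^\infty$ along the subsequence chosen in (II). The argument applies to every subsequence of the one fixed at the start, always with the limit $\tilde u$. This proves assertion 3. ∎

**Remark 4.3.** The convergence theorem of [16, Theorem 4.2], modeled on [20], concerns an implicit scheme. It assumes a factorization $F(u)=\psi(Eu)$, a weak closedness property of $K$, and a bound $\|Eu^{i+1}-Eu^i\|\le Cl$ on the computed iterates. Theorem 4.2 needs none of these assumptions, but it uses the selection rule (4.2).

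Some rule is necessary. Take $m=n=1$, $h(u)=u$, $K\equiv\{0\}$, $F(u)=u^3-u$, $f=G=0$ and $B=1$. Then $Z(p)=\{-1,0,1\}$. Euler polygons that alternate between the controls $0$ and $1$ converge to $x_0+t/2$, which is not a solution.

For $n=1$, under (C1), the rule selects nested intervals at whose endpoints $\Phi(p_i,\cdot)$ has opposite signs. In higher dimensions it requires degree computations, and we make no claim about their cost.
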